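\documentclass[11pt]{article}

\usepackage{times}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate}
\usepackage{amsfonts,amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{thmtools}
\usepackage{thm-restate}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Strongly Convex Optimization With Distributional Predictions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For search in arrays and trees, an untrusted predicted distribution yields query bounds with two terms: the entropy of the target, and the logarithm of the prediction error. We prove a bound of this kind for convex optimization in any dimension. The algorithm may query values and gradients of a smooth, strongly convex function with known condition number $\kappa$. The minimizer has an unknown discrete distribution $p$, and the algorithm receives a finitely supported prediction $\widehat p$.

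We give a deterministic algorithm that reaches accuracy $\eps$ after
\[
O\bigl(\kappa^{1/3}(1+H(p))+\sqrt\kappa\,\log(1+\eta/\eps)\bigr)
\]
queries in expectation, where $H$ is entropy and $\eta$ is the earth mover's distance from $p$ to $\widehat p$. The bound does not depend on the dimension, or on the size or diameter of the support of $\widehat p$. In particular, competing with the best of $m\ge2$ warm starts adds only $O(\kappa^{1/3}\log m)$ queries to the accelerated rate.

Both exponents are optimal, even for randomized algorithms. For large $\kappa$ and high dimension, the error term is tight up to a constant and the entropy term is tight up to a factor of $\log\kappa$.
\end{abstract}

\section{Introduction}\label{sec:introduction}

An algorithm with predictions receives a guess about its answer, and should run faster the better the guess is. Two standard examples have almost the same guarantee. In a sorted array, doubling search from a guess at distance $d$ from the target takes $O(\log d)$ comparisons~\cite{BY76}. For a smooth, strongly convex function with condition number $\kappa$, accelerated gradient descent from a \emph{warm start} at distance $d$ from the minimizer reaches accuracy $\eps$ in $O(1+\sqrt\kappa\log(1+d/\eps))$ steps~\cite{Nes83}.

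A learned model often produces a distribution instead of one guess. The solutions of past instances, for example, may form many distant clusters, and then no single point represents them well. For search, such predictions are now well understood. Dinitz et al.~\cite{DILMNV24} obtained $O(H(p)+\log\eta)$ queries in an array, where $p$ is the true distribution and $\eta$ is its earth mover's distance from the prediction. Dinitz and Dong~\cite{DD26} obtained $O(H(p)+k\log\eta)$ in a tree of pathwidth $k$, where a query reveals the direction of the target. Their theorem has an appealing reading: a distributional prediction costs what a point prediction with the same error would cost, plus a fixed price for each bit of entropy.

Does this principle extend from search to optimization? A gradient is also a direction query, and in one dimension its sign is exactly a comparison. In high dimension, however, there is no analogue of a centroid. If the prediction is uniform on the vertices of a simplex, then through every point there passes a halfspace that keeps all but one of them. The general method for using $m$ warm starts is to run them in parallel, which loses a factor of $m$, and this loss is unavoidable without further structure~\cite{SB24}. Even evaluating each candidate once can take a number of queries exponential in the entropy. We study the following problem.

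\begin{definition}\label{def:problem}
In the \emph{Distributional Convex Search} problem we are given $\kappa\ge1$, $\eps>0$, and a finitely supported predicted distribution $\widehat p$ on $\R^n$. A $1$-strongly convex, $\kappa$-smooth function $f:\R^n\to\R$ is drawn from an unknown distribution. Its minimizer $t$ is the \emph{target}, and the law of $t$ is the \emph{true distribution} $p$. A query at $x$ returns $f(x)$ and $\nabla f(x)$. A point $y$ is an \emph{$\eps$-solution} if $f(y)-f(t)\le\eps^2/2$. The \emph{cost} of a run is the number of queries up to and including the first query at an $\eps$-solution.
\end{definition}

Fixing the strong convexity constant to $1$ is only a rescaling of $f$. Every $\eps$-solution lies within distance $\eps$ of $t$.

\section{Our Results}\label{sec:results}

We show that the principle does extend, with no dependence on the dimension. The price of a bit is about $\kappa^{1/3}$. This is polynomially less than the $\sqrt\kappa$ queries that an optimal method needs to halve its distance to the target.

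\begin{restatable}{theorem}{Upper}\label{thm:upper}
Distributional Convex Search has a deterministic algorithm whose expected cost, for every discrete $p$ and every finitely supported $\widehat p$, is
\[
O\bigl(\kappa^{1/3}(1+H(p))+\sqrt\kappa\,\log(1+\eta/\eps)\bigr),
\]
where $\eta$ is the earth mover's distance between $p$ and $\widehat p$. For arbitrary $p$, the same bound holds with $H(\widehat p)$ in place of $H(p)$. The implied constant is absolute.
\end{restatable}

The algorithm knows neither $H(p)$ nor $\eta$. The theorem follows from a guarantee for each individual function. We write $B(c,r)$ for the closed Euclidean ball.

\begin{restatable}{theorem}{Pointwise}\label{thm:pointwise}
For every $1$-strongly convex, $\kappa$-smooth $f$ with minimizer $t$, every finitely supported $\widehat p$, and every $d\ge0$, the cost of Algorithm~\ref{alg:main} is
\[
O\Bigl(\kappa^{1/3}\Bigl(1+\log\frac1{\widehat p(B(t,d))}\Bigr)+\sqrt\kappa\,\log(1+d/\eps)\Bigr).
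\]
\end{restatable}

For example, let $\widehat p$ be uniform on $m$ arbitrary warm starts, the best of which is at distance $d$ from $t$. The cost is $O(\kappa^{1/3}\log(2m)+\sqrt\kappa\log(1+d/\eps))$. If $d\ge\eps$, we can therefore use $\exp(\kappa^{1/6})$ warm starts and match, up to a constant, the worst-case cost of being told which one is best.

The algorithm keeps the outline of~\cite{DILMNV24,DD26}: it runs stages of doubling length, each of which first removes predicted mass and then recovers from prediction error. The main task is to replace the centroid query.

Suppose first that the prediction is exact and lies in a unit ball, and that we want to gain a constant in function value. We query a point between the current iterate and the weighted mean of the candidates. For a parameter $N$, either a gradient step achieves a $1/N$ fraction of the desired gain, or the gradient separates the mean from the target with margin about $\sqrt{N/\kappa}$. Such a cut removes a fraction of the weight that is \emph{linear} in its margin. Balancing $N$ descent steps against $\sqrt{\kappa/N}$ cuts gives $N=\kappa^{1/3}$.

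Two difficulties remain. First, a candidate that is merely close to the target may be cut off. We therefore move such candidates and reduce their weights, and show that a close candidate cannot lose much weight. Second, the prediction may be spread over arbitrarily many distance scales, and we cannot afford to visit each one. We work at the scale of the smallest ball holding half of the mass, and pull distant candidates in to that scale. One further test then rules out most of the near mass or most of the far mass.

\paragraph{Robustness and Running Time.}
Mixing $\widehat p$ equally with a default starting point $x_0$ preserves our bounds and caps the cost at $O(\kappa^{1/3}+\sqrt\kappa\log(1+\|x_0-t\|/\eps))$. If a stopping certificate is wanted, one can run with accuracy $\eps/\sqrt\kappa$ and stop at the first query with $\|\nabla f\|\le\eps$. The upper bounds also hold with known convex constraints or regularizers (Section~\ref{sec:prelims}). The number of arithmetic operations per query is polynomial in $n$ and the support size of $\widehat p$. The algorithm reads the whole prediction, so the exponential saving is in queries only.

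\section{A Nearly Matching Lower Bound}\label{sec:lower-overview}

In a tree, a bit of entropy costs $O(1)$ queries whatever the pathwidth. One might hope that the coefficient of $H(p)$ could likewise be made independent of $\kappa$. We show that the exponent $1/3$ is necessary, even for a perfect prediction.

The hard function hides its minimizer at one of the $b=\Theta(\kappa^{1/3})$ vertices of a simplex. It is a smoothed maximum with one piece for each wrong vertex. Random offsets keep the pieces far enough apart that the algorithm needs $\Omega(b)$ queries to learn which piece is missing. We then place a smaller copy of the construction at the correct vertex, and repeat. Each copy adds $\log b$ to the entropy and $\Omega(b)$ to the cost.

\begin{restatable}{theorem}{Lower}\label{thm:lower}
Let $\kappa\ge2\cdot10^6$ and $\eps>0$.
\begin{enumerate}[(i)]
\item For every integer $\ell\ge1$ there is an instance in dimension $O(\kappa^{1/3})$, with $\widehat p=p$ and $H(p)=\Theta(\ell\log\kappa)$, on which every randomized algorithm has expected cost $\Omega(\kappa^{1/3}H(p)/\log\kappa)$.
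\item For every $\eta>0$ and every sufficiently large dimension, every randomized algorithm has expected cost $\Omega(\sqrt\kappa\log(1+\eta/\eps))$ on some instance with $H(p)=0$ and earth mover's distance $\eta$.
\end{enumerate}
\end{restatable}

Part~(i) is the new lower bound. Part~(ii) is a form of the classical one~\cite{NY83,WS16}, which we prove for completeness. We do not close the factor of $\log\kappa$ between part~(i) and Theorem~\ref{thm:upper}.

\section{Related Work}\label{sec:related}

\paragraph{Search with Distributional Predictions.}
We take the model, the doubling stages, and the charging of error to a transport plan from~\cite{DILMNV24,DD26}. The tree algorithm of~\cite{DD26} builds on the point-prediction algorithm of~\cite{DD26p}. Dong~\cite{Don26} found the optimal leading constants for arrays by convolving the prediction with heavy-tailed noise. In $\R^n$, spreading the mass in this way introduces a factor of $n$ in the error term.

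\paragraph{Learned Warm Starts.}
Predicted starting points have been studied for matching~\cite{DILMV21}, discrete convex minimization~\cite{SO23}, and fixed-point solvers~\cite{SHAS23}. Dinitz et al.~\cite{DILMV22} considered portfolios of predictions. Srinivas and Blum~\cite{SB24} compete with the best of $m$ predictions within a factor of $O(m)$ for a general warm-start algorithm. We use the structure of smooth, strongly convex functions to make the overhead additive and logarithmic in $m$.

\paragraph{Oracle Complexity of Convex Optimization.}
The closest work on rates concerns mismatched geometries, following a question of Guzm\'an~\cite{Guz15}. Ouyang~\cite{Ouy26} obtained error $O(1/T^3)$ after $T$ queries for Euclidean-smooth quadratics on the $\ell_1$ ball. Bullins et al.~\cite{BGMM26} obtained near-optimal rates for Lipschitz functions, and Mart\'inez-Rubio et al.~\cite{MBGM26} and Loginov et al.~\cite{Log26} treated smooth functions. The exponent $3$ on a small feasible set is therefore known, and Lemma~\ref{lem:level} with $d=0$ is a weighted relative of those results. Those bounds depend on the radius of a given convex set. The restarted bound of~\cite{Log26} assumes quadratic growth in the $\ell_p$ norm and depends on the initial gap. Our prediction is an arbitrary weighted set that need not contain the target, and our bound depends on neither its radius nor an initial gap.

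Lemma~\ref{lem:level} combines accelerated level steps~\cite{Lan15}, projections onto violated halfspaces~\cite{MS54}, and multiplicative weights~\cite{LW94}. Smoothing a maximum of pieces to obtain a lower bound follows Guzm\'an and Nemirovski~\cite{GN15}. In our entropy bound the set of possible minimizers is small and known to the algorithm, so it cannot be hidden by the usual random rotation.

\section{Preliminaries and Notation}\label{sec:prelims}

Norms are Euclidean, and logarithms are natural unless a base is shown. The entropy of $p$ is $H(p)=\sum_tp_t\log(1/p_t)$.

\begin{definition}[Earth Mover's Distance]
The earth mover's distance $\eta$ is the minimum of $\E\|t-a\|$ over all joint distributions of $(t,a)$ with $t\sim p$ and $a\sim\widehat p$.
\end{definition}

A function $f$ is $\kappa$-smooth if $\nabla f$ is $\kappa$-Lipschitz, and $1$-strongly convex if $f-\frac12\|\cdot\|^2$ is convex. Write $\Delta(y)=f(y)-f(t)$. Then
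\begin{equation}\label{eq:growth}
\Delta(y)\ge\tfrac12\|y-t\|^2 .
\end{equation}
If $v=y+\alpha(t-y)$ with $0\le\alpha\le1$, convexity and~\eqref{eq:growth} give
\begin{equation}\label{eq:segment}
f(v)\le f(y)-\alpha\Delta(y)\le f(y)-\tfrac12\|v-y\|^2 .
\end{equation}
For a point $x$, let $g=\nabla f(x)$ and $x^+=x-g/\kappa$. Smoothness gives $f(x^+)\le f(x)-\|g\|^2/(2\kappa)$, so
\begin{equation}\label{eq:step}
\ip g{x-v}\ \ge\ f(x^+)-f(v)+\frac{\|g\|^2}{2\kappa}\qquad\text{for all }v .
\end{equation}
Taking $v=t$ shows that $\Delta(x^+)\le\frac\kappa2\|x-t\|^2$.

The upper bound uses only \eqref{eq:growth}--\eqref{eq:step}. These remain true for $f+\psi$, where $\psi$ is a known proper closed convex function, if $x^+$ is the proximal gradient step and $g=\kappa(x-x^+)$; see~\cite[Lemma~2.3]{BT09} for~\eqref{eq:step}. Hence Theorems~\ref{thm:upper} and~\ref{thm:pointwise} also hold for such objectives.

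\section{Main Algorithm and Analysis}\label{sec:upper}

We first build a sub-routine for candidates that lie in one ball. We then use it to remove predicted mass at any scale. Given a tolerance $d$, we call a candidate $a$ \emph{good} if $\|a-t\|\le d$. All query bounds for the sub-routines hold whether or not a good candidate exists.

\subsection{The Local Search Sub-routine}

The basic step either improves the current point, or certifies that most candidates have no much better point nearby.

\begin{lemma}[Descend or discard]\label{lem:level}
Let $a_1,\dots,a_m\in B(c,r)$, where $r>0$, have positive weights with total $W$. Let $0\le d\le r$, $h\ge1$, $\delta>0$, and let $y_0$ be a queried point. There is a procedure that makes
$O\bigl(1+(\kappa r^2h^2/\delta)^{1/3}+d\sqrt{\kappa/\delta}\bigr)$
queries and returns one of the following:
\begin{enumerate}[(a)]
\item a queried point $y$ with $f(y)\le f(y_0)-\delta$;
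\item a set $S$ of indices of weight at most $e^{-h}W$, such that $f>f(y_0)-3\delta$ on $B(a_i,d)$ for every $i\notin S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Set
\[
N=\Bigl\lceil(\kappa r^2h^2/\delta)^{1/3}+d\sqrt{\kappa/\delta}\Bigr\rceil,\qquad
\rho=\sqrt{2\delta N/\kappa},\qquad
T=\Bigl\lceil\frac{16d^2}{\rho^2}+\frac{16rh}\rho\Bigr\rceil .
\]
We have $d^2/\rho^2\le N/2$ and $rh/\rho\le N$, so $T\le24N$. Let $D=B(c,2r)$, which contains every $B(a_i,d)$, and let $L=\{v\in D:f(v)\le f(y_0)-3\delta\}$.

The procedure maintains a point $y$, initially $y_0$. For each $i$ it maintains a position $z_i\in D$, initially $a_i$, and a current weight, initially the given one. It returns~(a) as soon as $f(y)\le f(y_0)-\delta$. In each iteration, let $w$ be the mean of the $z_i$ under the current weights. Query $x=y+(w-y)/N$ and $x^+$, and let $g=\nabla f(x)$.

If $f(x^+)\le f(y)-\delta/N$, set $y\leftarrow x^+$. This happens at most $N$ times.

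Otherwise the iteration is a \emph{cut}. Let $v\in L$, so that $f(y)-f(v)>2\delta$. Since $w-x=(N-1)(x-y)$, applying~\eqref{eq:step} to $y$ and to $v$ gives
\begin{align*}
\ip g{w-v}&=(N-1)\ip g{x-y}+\ip g{x-v}\\
&\ge N\bigl(f(x^+)-f(y)\bigr)+f(y)-f(v)+\frac{N\|g\|^2}{2\kappa}
\ >\ \delta+\frac{N\|g\|^2}{2\kappa}\ \ge\ \rho\|g\| .
\end{align*}
If $g=0$, then $L$ is empty and we return~(b) with $S=\emptyset$. Otherwise $L$ lies in the halfspace $P=\{v:\ip g{w-v}\ge\rho\|g\|\}$. The distance from $z_i$ to $P$ is
\[
\xi_i=\max\{0,\ \rho+\ip g{z_i-w}/\|g\|\}.
\]
If some $\xi_i>4r$, then $P$ misses $D$, and we again return $S=\emptyset$. If not, multiply the weight of each $i$ by $1-\xi_i/(8r)$, and project $z_i$ first onto $P$ and then onto $D$.

After $T$ cuts, return the set $S$ of indices with $\sum\xi_i^2\le d^2$, where the sum is over the cuts. The procedure makes $O(N)$ queries.

For every $v\in L$, a cut decreases $\|z_i-v\|^2$ by at least $\xi_i^2$, because $v\in P\cap D$. So if $B(a_i,d)$ meets $L$, then $i\in S$. It remains to bound the weight of $S$.

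In each cut the weighted mean of the $\xi_i$ is at least $\rho$. Hence the final total weight is at most $We^{-\rho T/(8r)}$. For $i\in S$, Cauchy--Schwarz gives $\sum\xi_i\le d\sqrt T\le\rho T/4$. Since $1-s\ge e^{-2s}$ on $[0,1/2]$, such an index keeps at least an $e^{-\rho T/(16r)}$ fraction of its weight. The original weight of $S$ is therefore at most $We^{-\rho T/(16r)}\le We^{-h}$.
\end{proof}

We apply this step with geometrically decreasing values of $\delta$.

\begin{lemma}[Local search]\label{lem:local}
Consider a finite nonempty set of positively weighted candidates in $B(c,r)$ with total weight $W$, where $r>0$. Let $0\le d\le r$ and $h\ge1$. There is a procedure that makes $O(\kappa^{1/3}h^{2/3}+\sqrt\kappa\,d/r)$ queries and returns a queried point $y$ and a set $S$ of weight less than $e^{-h}W$, with the following property. If some candidate outside $S$ is good, then $\Delta(y)\le r^2/400$.
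\end{lemma}

\begin{proof}
Let $\Delta_j=2^jr^2/400$ and $J=\lceil\log_2(800\kappa)\rceil$. Query $c$ and $c^+$, and start with $y=c^+$ and $S=\emptyset$. For $j=J-1,\dots,0$, call Lemma~\ref{lem:level} up to three times, with $y_0=y$, with $\delta=\Delta_j/3$, and with $h+j+1$ in place of $h$. After outcome~(a), replace $y$ by the returned point. After outcome~(b), add the returned set to $S$ and go to the next $j$.

The weight of $S$ is at most $W\sum_{j\ge0}e^{-h-j-1}<e^{-h}W$. The number of queries is of order
\[
\sum_{j<J}\Bigl(1+\bigl(\kappa(h+j+1)^22^{-j}\bigr)^{1/3}+2^{-j/2}\sqrt\kappa\,d/r\Bigr)
=O(\kappa^{1/3}h^{2/3}+\sqrt\kappa\,d/r).
\]

Suppose a good candidate lies outside the final $S$. Then $\|c-t\|\le2r$, so initially $\Delta(y)\le2\kappa r^2\le\Delta_J$. We claim that $\Delta(y)\le\Delta_j$ after step $j$. If all three calls descend, the gap drops by at least $\Delta_j$ from at most $2\Delta_j$. Otherwise a call has outcome~(b), and applying it to the good candidate gives $f(t)>f(y)-\Delta_j$. The case $j=0$ proves the lemma.
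\end{proof}

\subsection{The Mass Reduction Sub-routine}

The next procedure takes the place of repeated centroid queries. Each of its rounds spends $O(\kappa^{1/3})$ queries and deletes a constant fraction of the predicted mass, however widely that mass is spread.

\begin{lemma}[Mass reduction]\label{lem:mass}
Let $d\ge0$, $h\ge1$, and $r_0>0$ with $r_0\ge8\kappa^{1/6}d$. There is a procedure that makes $O(\kappa^{1/3}h)$ queries and, if $\widehat p(B(t,d))\ge e^{-h}$, queries a point $y$ with $\Delta(y)\le r_0^2/400$.
\end{lemma}

\begin{proof}
Maintain a set $A$ of candidates, initially the support of $\widehat p$, with weights given by $\widehat p$. Perform $\lceil3h\rceil$ rounds, stopping early if $A$ becomes empty.

In a round, choose the smallest $r\ge r_0$ such that some ball $B(c,r)$ with $c\in A$ holds at least half of the mass of $A$. Let $I=A\cap B(c,r)$. Apply Lemma~\ref{lem:local} to $I$ with tolerance $d$ and with $1$ in place of $h$, obtaining $y$ and $S$. If $r=r_0$, delete $I\setminus S$ and end the round.

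Now suppose $r>r_0$, and let $F=A\setminus B(y,r/4)$. If $A\setminus F$ is nonempty, it lies in a ball of radius $\max\{r/2,r_0\}<r$ around any one of its points. By the choice of $r$, the set $F$ holds more than half of the mass of $A$. Pull each $a\in F$ toward $y$, keeping its weight:
\[
a'=y+\alpha_a(a-y),\qquad \alpha_a=\frac r{4\|a-y\|}<1 .
\]
Apply Lemma~\ref{lem:level} to the points $a'\in B(y,r)$, with tolerance $d$, with $y_0=y$ and $\delta=r^2/384$, and with $1$ in place of $h$.
\begin{itemize}
\item After outcome~(a), delete $I\setminus S$. Here $\Delta(y)\ge r^2/384>r^2/400$, so by Lemma~\ref{lem:local} no deleted candidate is good.
\item After outcome~(b) with set $S'$, delete $F\setminus S'$. Again no deleted candidate is good. Indeed, let $a\in F$ be good and put $v=y+\alpha_a(t-y)$. Then $\|v-a'\|\le d$, so $\|v-y\|\ge r/4-d\ge r/8$. By~\eqref{eq:segment} we have $f(v)\le f(y)-r^2/128=f(y)-3\delta$, and hence $a\in S'$.
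\end{itemize}

Since $d/r\le\kappa^{-1/6}$, a round makes $O(\kappa^{1/3})$ queries. It deletes at least a $\frac12(1-1/e)>0.3$ fraction of the mass of $A$. The final mass is thus at most $0.7^{3h}<e^{-h}$. If the good candidates have mass at least $e^{-h}$, one of them was deleted. This can happen only in a round with $r=r_0$, and in that round Lemma~\ref{lem:local} gives $\Delta(y)\le r_0^2/400$.
\end{proof}

\subsection{The Distributional Algorithm}

Stage $i$ has an entropy budget $h=2^i$. It uses the tolerance $d$ that makes the two terms of our bound equal, that is, $\sqrt\kappa\log(1+d/\eps)=\kappa^{1/3}h$. After mass reduction, a recovery loop repeatedly halves the search radius. Algorithm~\ref{alg:main} gives the details.

\begin{algorithm}[t]
\caption{Distributional Convex Search}\label{alg:main}
\begin{algorithmic}[1]
\For{stage $i=0,1,2,\dots$}
  \State $h\gets2^i$, \quad $d\gets\eps\,(\exp(h\kappa^{-1/6})-1)$, \quad $r_0\gets\max\{8\kappa^{1/6}d,\eps\}$
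  \State Run mass reduction (Lemma~\ref{lem:mass}) with parameters $d,h,r_0$
  \State $r\gets r_0$
  \While{$r>\eps$}
    \State Let $y$ be the queried point with the least function value so far
    \If{$r\ge d$}
      \State Run Lemma~\ref{lem:local} on $\widehat p$ restricted to $B(y,2r)$, if nonzero, with parameters $d,h$
    \Else
      \State Run Lemma~\ref{lem:local} on the single candidate $y$ in $B(y,r)$, with parameters $r,1$
    \EndIf
    \State $r\gets r/2$
  \EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

We first check that every stage stays within its budget.

\begin{lemma}[Stage cost]\label{lem:cost}
The stage with budget $h$ makes $O(\kappa^{1/3}h)$ queries.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:mass} covers mass reduction. Let $R=\max\{d,\eps\}$. Then
\[
d/R=\min\{1,d/\eps\}\le2\log(1+d/\eps)=2h\kappa^{-1/6},
\]
and so $r_0\le16hR$. The iterations with $r\ge d$ have $r\ge R$, so there are $O(\log(2h))$ of them. Their terms $\sqrt\kappa\,d/r$ form a geometric series. Together they cost
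\[
O\bigl(\kappa^{1/3}h^{2/3}\log(2h)+\sqrt\kappa\,d/R\bigr)=O(\kappa^{1/3}h).
\]
Iterations with $r<d$ occur only if $d>\eps$. There are at most $1+\log_2(d/\eps)=O(h\kappa^{-1/6})$ of them, and each costs $O(\sqrt\kappa)$.
\end{proof}

Next we show that a stage succeeds once enough predicted mass lies within its tolerance.

\begin{lemma}[Stage success]\label{lem:success}
If the parameters of a stage satisfy $\widehat p(B(t,d))\ge e^{-h}$, then an $\eps$-solution has been queried by the end of that stage.
\end{lemma}

\begin{proof}
We show that the best queried point $y$ satisfies $\Delta(y)\le r^2/2$ whenever the loop condition is tested. This holds initially by Lemma~\ref{lem:mass}. If it holds at the start of an iteration, then $\|y-t\|\le r$ by~\eqref{eq:growth}.

If $r\ge d$, every good candidate lies in $B(y,2r)$. The set $S$ of Lemma~\ref{lem:local} has mass less than $e^{-h}$, so it omits one of them. The returned point then has gap at most $(2r)^2/400$. If $r<d$, the single candidate $y$ is good for tolerance $r$, and $S$ must be empty. The returned point has gap at most $r^2/400$. Both bounds are below $(r/2)^2/2$. The loop ends with $r\le\eps$, which proves the lemma.
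\end{proof}

\Pointwise*

\begin{proof}
Take the first stage with $h\ge\max\{\log(1/\widehat p(B(t,d))),\ \kappa^{1/6}\log(1+d/\eps)\}$. Its tolerance is at least $d$, so Lemma~\ref{lem:success} applies. By Lemma~\ref{lem:cost}, this stage and all earlier ones cost $O(\kappa^{1/3}h)$ in total. Either $h=1$ or $h$ is less than twice the maximum above.
\end{proof}

It remains to average over the target.

\Upper*

\begin{proof}
Let $(t,a)$ be an optimal coupling of $p$ and $\widehat p$. For discrete $p$, set $d_t=2\,\E[\,\|t-a\|\mid t\,]$. By Markov's inequality, the coupling sends at least half of the mass $p_t$ into $B(t,d_t)$. Hence $\widehat p(B(t,d_t))\ge p_t/2$. Apply Theorem~\ref{thm:pointwise} with $d=d_t$ and take expectations. We have $\E\log(2/p_t)=H(p)+\log2$, and Jensen's inequality gives
\[
\E\log(1+d_t/\eps)\le\log(1+2\eta/\eps)\le2\log(1+\eta/\eps).
\]
For arbitrary $p$, take $d=\|t-a\|$ instead. Then $\widehat p(B(t,d))\ge\widehat p_a$ and $\E\log(1/\widehat p_a)=H(\widehat p)$, and Jensen's inequality applies as before.
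\end{proof}

\section{Lower Bound}\label{sec:lower}

\Lower*

Both parts start from a nonsmooth $1$-strongly convex function $\phi$. Let $\lambda=\kappa/2$ and define
\[
f_\phi(x)=2\min_u\Bigl\{\phi(u)+\frac\lambda2\|x-u\|^2\Bigr\}.
\]
Write $\prox_\phi(x)$ for the minimizing $u$. By standard properties of the Moreau envelope, $f_\phi$ is $\kappa$-smooth and strongly convex with constant $2\lambda/(\lambda+1)\ge1$. It has the same minimizer as $\phi$, its minimum is $2\min\phi$, and $\nabla f_\phi(x)=\kappa(x-\prox_\phi(x))$.

We will use the following \emph{locality} property. If a convex function $\phi'$ agrees with $\phi$ near $\prox_\phi(x)$, then $f_\phi$ and $f_{\phi'}$ give the same answer at $x$. This holds because a local minimum of a convex function is global.

In both parts the function is random. We may therefore fix the random bits of the algorithm and treat it as deterministic. We let it continue to query forever.

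\subsection{An Entropy Lower Bound}

Let $b$ be the largest multiple of $20$ with $200b^3\le\kappa$. Then $b\ge20$, $b=\Theta(\kappa^{1/3})$, and $\lambda\ge100b^3$. Let $\theta=1/(40b)$. We work in the space $X=\{z\in\R^b:\sum_iz_i=0\}$, which contains the simplex vertices $v_j=e_j-\mathbf1/b$. Note that $\|v_j\|<1$. For $z\in X$ with largest coordinate $M$, we have $\|z\|\le\|M\mathbf1-z\|\le\sum_i(M-z_i)=bM$.

For offsets $\beta\in(0,1]^b$ and a set $I\subseteq[b]$, define
\[
\Gamma_{\beta,I}(z)=\tfrac12\|z\|^2+\max\Bigl\{10b(\|z\|-2),\ \max_{i\in I}\,(5bz_i+\beta_i)\Bigr\}.
\]
We call the first term of the maximum the \emph{cone}, and the others the \emph{pieces}. The maximum is $10b$-Lipschitz. We need three estimates.
\begin{enumerate}[(G1)]
\item For all $z\in X$, $\ \frac12\|z\|^2+5\|z\|\le\Gamma_{\beta,[b]}(z)\le\frac12\|z\|^2+10b\|z\|+1$.
\item If $\|z\|\ge5$, every piece is strictly below the cone.
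\item If $\|z-v_j\|\le5\theta$, then $\Gamma_{\beta,[b]\setminus\{j\}}(z)<-2$.
\end{enumerate}
The first two follow from $\|z\|/b\le\max_iz_i\le\|z\|$. For the third, $\|z\|\le1.1$, so the quadratic term is at most $0.61$ and the cone is at most $-9b$. Each piece $i\ne j$ is at most $-5+25b\theta+1=-3.375$.

\paragraph{The instance.}
For each level $k=1,\dots,\ell$, choose $j_k\in[b]$ and $\beta^k\in\{1/b,2/b,\dots,1\}^b$ uniformly, all independently. Set $r_k=\eps\theta^{k-\ell}$, $c_1=0$, $\tau_1=0$, and
\[
c_{k+1}=c_k+r_kv_{j_k},\qquad\tau_{k+1}=\tau_k-r_k^2,\qquad
\Gamma_{k,I}(x)=\tau_k+r_k^2\,\Gamma_{\beta^k,I}\Bigl(\frac{x-c_k}{r_k}\Bigr).
\]
Write $\Gamma_k=\Gamma_{k,[b]}$ and $\Gamma_k^-=\Gamma_{k,[b]\setminus\{j_k\}}$. Let $\Gamma_{\ell+1}(x)=\tau_{\ell+1}+\frac12\|x-c_{\ell+1}\|^2$. The hard function is $f_\phi$, where
\[
\phi=\max\{\Gamma_1^-,\dots,\Gamma_\ell^-,\Gamma_{\ell+1}\}.
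\]
For the analysis, let $\phi_{k,I}=\max\{\Gamma_1^-,\dots,\Gamma_{k-1}^-,\Gamma_{k,I}\}$ and $\phi_k=\phi_{k,[b]}$. The function $\phi_k$ depends neither on $j_k$ nor on later levels. By~(G1), $\phi_k\ge\Gamma_k\ge\tau_k$.

\begin{lemma}[Nesting]\label{lem:nesting}
For every $k\le\ell$ we have $\phi\le\phi_k$ everywhere, and $\phi_k=\Gamma_k$ on $B(c_k,5r_k)$. The minimum of $\phi$ is $\tau_{\ell+1}$, attained at $c_{\ell+1}$. This point is uniformly distributed on a fixed set of $b^\ell$ points.
\end{lemma}

\begin{proof}
Let $z=(x-c_k)/r_k$. By~(G1),
\begin{align*}
\frac{\Gamma_{k+1}(x)-\tau_k}{r_k^2}
&\le-1+\tfrac12\|z-v_{j_k}\|^2+\tfrac14\|z-v_{j_k}\|+\theta^2\\
&\le\tfrac12\|z\|^2+\tfrac54\|z\|\ \le\ \frac{\Gamma_k(x)-\tau_k}{r_k^2}.
\end{align*}
Thus $\Gamma_1\ge\dots\ge\Gamma_{\ell+1}$. Since $\Gamma_i^-\le\Gamma_i$, it follows that $\phi\le\phi_k$.

The balls $B(c_k,5r_k)$ are nested, because $1+5\theta\le5$. So for $i<k\le\ell+1$, on $B(c_k,5r_k)$ property~(G3) gives $\Gamma_i^-<\tau_i-2r_i^2\le\tau_k\le\Gamma_k$. This proves the second claim, and the case $k=\ell+1$ identifies the minimizer. Finally, different choices of $j_k$ give disjoint balls $B(c_{k+1},5r_{k+1})$, because $\sqrt2>10\theta$.
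\end{proof}

We take $\widehat p=p$, so $H(p)=\ell\log b$. We now identify the pieces that can affect the answer to a query $x$. At level $k$, let $\bar z=\frac\lambda{\lambda+1}\cdot\frac{x-c_k}{r_k}$ and $s=5b\bar z$. Call $i$ a \emph{contender} if
\[
s_i+\beta^k_i>\max_{i'}\,(s_{i'}+\beta^k_{i'})-1/b .
\]

\begin{lemma}[Only contenders matter]\label{lem:contenders}
Let $I$ be the set of contenders for $x$ at level $k$. Then $f_{\phi_k}$ and $f_{\phi_{k,I}}$ give the same answer at $x$. If $j_k\notin I$, then $f_\phi$ also gives this answer, and $x$ is not an $\eps$-solution.
\end{lemma}

\begin{proof}
Let $u=\prox_{\phi_k}(x)$ and $z=(u-c_k)/r_k$. We show that $\phi_{k,I}=\phi_k$ near $u$. If $\|z\|\ge5$, this follows from~(G2).

Otherwise $\phi_k=\Gamma_k$ near $u$, by Lemma~\ref{lem:nesting}. The optimality condition for $u$ then says that $(\lambda+1)(\bar z-z)$ is a subgradient of a $10b$-Lipschitz function. Hence $\|z-\bar z\|\le10b/(\lambda+1)$. Between $\bar z$ and $z$, each piece changes by at most $50b^2/(\lambda+1)<1/(2b)$. So at $z$, every piece outside $I$ is strictly below the piece that is largest at $\bar z$. This again gives $\phi_{k,I}=\phi_k$ near $u$, and locality proves the first claim.

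If $j_k\notin I$, then $\phi_{k,I}\le\phi\le\phi_k$, so locality applies to $\phi$ as well. In that case $f_\phi(x)\ge2\tau_k\ge2\tau_{\ell+1}+2\eps^2$.
\end{proof}

The next lemma shows that adaptive queries find contenders slowly.

\begin{lemma}[Few contenders]\label{lem:few}
Let $\beta$ be uniform on $\{1/b,\dots,1\}^b$. A player adaptively chooses $q$ vectors $s\in\R^b$. After each one, it learns the contenders for $s$ and their offsets. The expected number of indices that are ever contenders is at most $b/4+5q$.
\end{lemma}

\begin{proof}
We reveal $\beta$ gradually. Keep an upper bound $\bar\beta_i$ on each offset, initially $1$. A \emph{probe} of $i$ asks whether $\beta_i=\bar\beta_i$. If so, $i$ becomes \emph{exposed}. If not, $\bar\beta_i$ decreases by $1/b$. Given all earlier outcomes, a probe of an unexposed index succeeds with probability $1/(b\bar\beta_i)$.

To process $s$, if some index is unexposed, repeatedly probe an unexposed index that maximizes $s_i+\bar\beta_i$, until a probe succeeds at some $i^*$. Then probe each remaining unexposed index once. Every index that is still unexposed now has $s_i+\beta_i\le s_{i^*}+\beta_{i^*}-1/b$. Hence all contenders are exposed, and the probe outcomes determine what the player learns.

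Consider the indices with $\beta_i>1/4$. For each vector $s$, the first phase exposes at most one of them. The second phase exposes at most $b\cdot(4/b)=4$ of them in expectation. The expected number of all other indices is $b/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We simulate the oracle one level at a time, starting at level $1$. At level $k$, answer queries using $f_{\phi_k}$, until a query arrives for which $j_k$ is a contender. Pass that query, unanswered, to level $k+1$. The simulation ends after level $\ell$. By Lemma~\ref{lem:contenders}, all answers are correct for $f_\phi$, and no answered query is an $\eps$-solution. If with positive probability some level never ends, the expected cost is infinite, so assume otherwise.

Condition on $(j_i,\beta^i)_{i<k}$. This fixes $c_k$, the history before level $k$, and the first query of that level. Imagine continuing the algorithm for $q=b/20$ queries with the oracle $f_{\phi_k}$. Let $C$ be the set of all contenders for these queries. By Lemma~\ref{lem:contenders}, each answer depends on $\beta^k$ only through the contenders and their offsets. Lemma~\ref{lem:few} therefore gives $\E|C|\le b/2$.

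The set $C$ is independent of $j_k$. So with probability at least $1/2$ we have $j_k\notin C$, and then level $k$ answers at least $q$ queries. Summing over the levels, the expected cost is at least
\[
\frac{\ell b}{40}=\frac{b\,H(p)}{40\log b}=\Omega\Bigl(\frac{\kappa^{1/3}H(p)}{\log\kappa}\Bigr).\qedhere
\]
\end{proof}

\subsection{A Prediction-Error Lower Bound}

Here both distributions are point masses. We use the standard device of a randomly rotated chain~\cite{WS16}.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Set
\[
A=8\Bigl(1+\frac{\eps^2}{\eta^2}\Bigr),\qquad
K=\sqrt{\frac\lambda{16A}}=\frac{\sqrt\kappa\,\eta}{16\sqrt{\eta^2+\eps^2}},\qquad
N=\Bigl\lceil\frac K2\log\Bigl(8+\frac{8\eta^2}{\eps^2}\Bigr)\Bigr\rceil .
\]
If $K<2$, then $\eta<\eps$ and $\sqrt\kappa\,\eta/\eps=O(1)$, and the claim holds because every run costs at least one query. Assume $K\ge2$. Note that $N=\Omega(\sqrt\kappa\log(1+\eta/\eps))$.

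For $i\le N$ let $R_i^2=\eta^2(1-1/K)^{i-1}$, and let $R_{N+1}=0$. For $i\le N$ put $a_i=(R_i^2-R_{i+1}^2)^{1/2}$ and $G_i=2AR_i^2/a_i$. Since $R_i^2\le Ka_i^2$ and $1-1/K\ge e^{-2/K}$, we have
\begin{equation}\label{eq:chain}
G_i^2/\lambda\le Aa_i^2/4\qquad\text{and}\qquad AR_i^2\ge\eps^2 .
\end{equation}
Let $w_1,\dots,w_N$ be a uniformly random orthonormal frame in $\R^n$. Let $t_i=\sum_{l<i}a_lw_l$ and $t=t_{N+1}$, so that $\|t\|=\eta$. Define
\[
\chi_i(x)=\tfrac12\|x-t_i\|^2-G_i\ip{w_i}x+AR_i^2\quad(1\le i\le N),\qquad\chi_{N+1}(x)=\tfrac12\|x-t\|^2 .
\]
Also let $\chi_0(x)=\frac12\|x\|^2+M\|x\|-M'$. Here $M$ exceeds $\eta+\max_iG_i$, and $M'$ is large enough that $\chi_0(t)<0$. Put $\Phi_i=\max\{\chi_0,\dots,\chi_i\}$ and $\phi=\Phi_{N+1}$. For $1\le i\le N$ we have $\chi_i(t)=(\frac12-A)R_i^2<0$. So $\phi$ has minimum $0$, attained at $t$. We let $\widehat p$ be the point mass at $0$.

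Far from the origin, $\chi_0$ strictly exceeds all the other functions. By locality, there is a radius $\Lambda>\eta+\eps$, independent of $n$ and the frame, beyond which all the $f_{\Phi_i}$ give the same answers. No point beyond this radius is an $\eps$-solution.

Now fix $i\le N$, and suppose that $|\ip{w_l}x|\le\gamma$ for all $l\ge i$. Let $u=\prox_{\Phi_i}(x)$. Since $\chi_0(0)<\chi_1(0)$, the optimality condition has the form
\[
(\lambda+1+\sigma)\,u=\lambda x+\sum_{1\le l\le i}\mu_l\,(t_l+G_lw_l),
\]
with $\sigma,\mu_l\ge0$ and $\sum_l\mu_l\le1$. Hence $\ip{w_l}u\ge-\gamma$ for $l\ge i$, and $\ip{w_i}u\le G_i/\lambda+\gamma$. For every $k>i$, this and~\eqref{eq:chain} give
\[
\chi_k(u)-\chi_i(u)\le-(A-\tfrac12)(R_i^2-R_k^2)+Aa_i^2/4+O(\gamma),\qquad
\chi_i(u)\ge\tfrac34AR_i^2-O(\gamma).
\]
The constants in $O(\gamma)$ depend only on $\kappa,\eta,\eps$, and $R_i^2-R_k^2\ge a_i^2$. Fix $\gamma>0$ so small that, for all $i$ and $k$, the first bound is negative and the second is at least $AR_i^2/2$. By locality, $f_\phi$ and $f_{\Phi_i}$ then give the same answer at $x$, and $f_\phi(x)\ge AR_i^2\ge\eps^2$.

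Consider the run in which the $i$th query $x_i$ is answered using $f_{\Phi_i}$. Then $x_i$ depends only on $w_1,\dots,w_{i-1}$. Given these vectors, $\E\ip{w_l}{x_i}^2\le\|x_i\|^2/(n-N)$ for every $l\ge i$. For large $n$, Markov's inequality and a union bound show that the following holds with probability at least $1/2$: each $x_i$ with $i\le N$ either has norm greater than $\Lambda$, or has $|\ip{w_l}{x_i}|\le\gamma$ for all $l\ge i$.

On this event the run agrees with the true run, and none of its first $N$ queries is an $\eps$-solution. Averaging also over the random bits of the algorithm, some fixed frame gives expected cost at least $N/2$. For that frame, $p$ is a point mass at distance $\eta$ from $0$.
\end{proof}

\subsection*{AI use statement}
The results, proofs and text of this paper were produced by an AI system.

\end{document}
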